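\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}

\title{A Short Proof of the Greedy Guarantees for Information Selection
with Misclassification Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of choosing information sources for a Bayesian
hypothesis test whose errors carry unequal penalties. Bhargav, Ghasemi and
Sundaram (2024) gave greedy guarantees for two versions of it: (i) meeting
given bounds on the worst penalty at least cost, and (ii) making the worst
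penalty small under a budget. We derive both from one decay inequality for one
potential. The proof takes less than a page and uses no outside result and no
probability. It also improves the estimate of the submodularity ratio $\gamma$.
For (ii), we obtain the published inequality as it stands. For (i), we obtain
it whenever the last source chosen costs no more than an optimal solution, and
in particular for equal costs. For arbitrary costs we show that the published
inequality for (i) is false, and we prove it with its additive term $1$
replaced by $1/\gamma$, which is best possible.
\end{abstract}

\section{Introduction}
A system that acts on the output of a classifier can seldom afford every
sensor, and its mistakes are seldom equally harmful. A fault monitor, for
example, loses little by confusing two kinds of mild wear, and a great deal by
taking a crack for mild wear. Its designer should pay for the sensors that rule
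out the expensive confusions. Bhargav, Ghasemi and Sundaram \cite{BGS24}
modelled this choice with a matrix of misclassification penalties. Their main
result is a pair of approximation guarantees for greedy selection, one for a
minimum-cost problem and one for a budgeted problem. We trace both guarantees
to a single fact: if a set of sources lowers the worst penalty of a hypothesis,
then one of its members already achieves a fixed fraction of that decrease.

\subsection{Related Work}
The analysis of a greedy step by averaging over an optimal set goes back at
least to \cite{NWF78}, and to \cite{W82,KMN99} when elements have costs. Das
and Kempe \cite{DK18} introduced the submodularity ratio and extended this
analysis to weakly submodular maximization and covering, with sets measured by
cardinality. Randomized greedy methods for weakly submodular objectives with
costs are studied in \cite{KHTTH25}. Our Lemma~\ref{lem:decay} is this
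classical averaging step, and we claim no novelty for it.

Source selection for Bayesian learning was formulated in \cite{YMS21}. We take
from that paper the observationally equivalent sets and the merging of all
constraints into one truncated sum.

The work nearest to ours is \cite{BGS24} itself. Its argument first estimates
the submodularity ratio for each hypothesis, treating a degenerate case, the
numerator and the denominator separately; the same proof appears in the sequel
\cite{BSG25}. It then passes the ratio through truncation and summation,
reformulates the constraints, invokes two theorems of \cite{DK18} with costs
substituted for cardinalities, and attaches a concentration bound. The
observation that a single source removes the worst surviving hypothesis is
implicit in its degenerate case. We know of no other proof of these guarantees.

\subsection{Contributions}
First, we compare penalties by their ratios instead of their differences. The
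observation just mentioned then gives the required inequality directly, with
the thresholds already included (Lemma~\ref{lem:witness}). No closure
properties are needed, and the constant is never worse than that of
\cite{BGS24} and can be exponentially better. Next, we treat the two greedy
algorithms as one procedure with two stopping rules, and read both guarantees
off the same inequality (Theorems~\ref{thm:mcis} and~\ref{thm:mpis}). The whole
proof is in Appendices~\ref{pf:witness}--\ref{pf:mpis}. Finally, we show by a
three-hypothesis instance that the minimum-cost bound of \cite{BGS24} cannot be
proved as printed for unequal costs, and that our correction is sharp.

\section{Minimum-Cost Information Set Selection}
We use the model of \cite{BGS24}. There are hypotheses
$\Theta=\{\theta_1,\dots,\theta_m\}$ with $m\ge2$, and sources
$\D=\{1,\dots,n\}$. Source $i$ has cost $c_i$ and likelihood
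$\ell_i(\cdot\mid\theta)$. We write $c(\I)=\sum_{i\in\I}c_i$ and
$\I+i=\I\cup\{i\}$. Predicting $\theta_q$ when $\theta_p$ is true incurs the
penalty $\xi_{pq}$, where $\Xi=[\xi_{pq}]$ is row-stochastic with zero
diagonal. Logarithms are natural, and all proofs are in
Appendix~\ref{app:proofs}.

\begin{assumption}\label{as:obs}
The likelihoods are known, strictly positive, and defined on finite alphabets.
Given the true hypothesis, observations are independent across sources and
i.i.d.\ over time.
\end{assumption}

\begin{definition}[Observationally Equivalent Set \cite{YMS21}]
Source $i$ \emph{separates} $\theta_q$ from $\theta_p$ if
$\ell_i(\cdot\mid\theta_q)\ne\ell_i(\cdot\mid\theta_p)$. The set $F_p(\I)$
consists of the hypotheses that no source in $\I$ separates from $\theta_p$.
\end{definition}

Two product distributions agree exactly when their factors do, so this matches
the definition by joint likelihoods in \cite{BGS24}. The set $F_p(\I)$ contains
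$\theta_p$ and shrinks as $\I$ grows.

The next statement explains why only penalties inside $F_p(\I)$ matter. It is
not used in the greedy analysis. Let $\mu_t$ be the posterior after $t$ rounds
of observations from $\I$, starting from the uniform prior. Let $L>0$ bound the
absolute log-likelihood ratios of every single source, and put
$d_{pq}=\sum_{i\in\I}D_{KL}(\ell_i(\cdot\mid\theta_p)\,\|\,\ell_i(\cdot\mid\theta_q))$.

\begin{theorem}\label{thm:belief}
Let Assumption~\ref{as:obs} hold, let $\theta_p$ be true, and let
$\I\neq\emptyset$, $\epsilon>0$ and $\delta\in(0,1)$. Then
$\mu_t(\theta_q)=\mu_t(\theta_p)$ for all $t$ and all $\theta_q\in F_p(\I)$.
With probability at least $1-\delta$,
\[
\mu_t(\theta_q)\le e^{-t(d_{pq}-\epsilon)}
\quad\text{for all }\theta_q\notin F_p(\I)\text{ and all }
t\ge N:=\frac{2|\I|L^2}{\epsilon^2}\log\frac m\delta .
\]
\end{theorem}

On this event, if $\epsilon<d_{pq}$, the belief in $\theta_q$ is at most a
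given threshold $\mu_{th}\in(0,1)$ once
$t\ge\max\{N,\log(1/\mu_{th})/(d_{pq}-\epsilon)\}$. Theorem~\ref{thm:belief}
corrects the corresponding statement in \cite{BGS24}; see
Appendix~\ref{app:limits}.

\begin{problem}[MCIS]
Given costs $c_i>0$ and bounds $R_p\in[0,1]$, minimize $c(\I)$ over
$\I\subseteq\D$ subject to $\max_{\theta_q\in F_p(\I)}\xi_{pq}\le R_p$ for every
$p$. As in \cite{BGS24}, the set $\D$ is assumed feasible.
\end{problem}

\subsection{Relative Penalty Gap and Greedy Algorithm}
Our potential is the sum of the worst penalties, each floored at its bound:
\begin{equation}\label{eq:W}
w_p(\I)=\max\Bigl\{R_p,\ \max_{\theta_q\in F_p(\I)}\xi_{pq}\Bigr\},\qquad
W(\I)=\sum_{p=1}^m w_p(\I).
\end{equation}
Each $w_p$ is non-increasing, so the gains $\Delta_i(\I)=W(\I)-W(\I+i)$ are
non-negative. A set $\I$ is feasible exactly when $W(\I)=\sum_pR_p=W(\D)$. The
function called $z$ in \cite{BGS24} is $z=m-W$.

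\begin{definition}[Admissible Constant]
A number $\gamma\in(0,1]$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{a\in A}\bigl(W(B)-W(B+a)\bigr)\ \ge\ \gamma\bigl(W(B)-W(A)\bigr)
\qquad\text{for all }A,B\subseteq\D .
\end{equation}
\end{definition}

Replacing $A$ by $A\cup B$ leaves the left side unchanged and does not decrease
the right side. So \eqref{eq:adm} says precisely that $m-W$ has submodularity
ratio at least $\gamma$ in the sense of \cite{DK18,BGS24}.

\begin{assumption}[\cite{BGS24}]\label{as:distinct}
Within each row of $\Xi$, the entries are distinct.
\end{assumption}

\begin{lemma}\label{lem:witness}
Under Assumption~\ref{as:distinct}, every $\gamma\in(0,\gamma_\Xi]$ is
admissible, where
\[
\gamma_\Xi=\min\Bigl\{1-\frac{\xi_{pr}}{\xi_{pq}}\ :\ \xi_{pr}<\xi_{pq}\Bigr\}.
\]
\end{lemma}

\begin{remark}
The constant in \cite{BGS24} is $\underline\xi/\bar\xi$, where $\underline\xi$
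and $\bar\xi$ are the smallest and largest distances between two different
entries of a row. Since the diagonal is zero, $\bar\xi$ is the largest entry of
$\Xi$, and hence $\gamma_\Xi\ge\underline\xi/\bar\xi$. If $m\ge3$ and every row
is proportional to a permutation of $(0,1,2,4,\dots,2^{m-2})$, then
$\gamma_\Xi=1/2$ while $\underline\xi/\bar\xi=2^{2-m}$.
\end{remark}

The \emph{greedy sequence} is defined by $\I^0=\emptyset$ and, while
$\I^t\ne\D$,
\[
\I^{t+1}=\I^t+j_t,\qquad
j_t\in\operatorname*{arg\,max}_{i\in\D\setminus\I^t}\ \Delta_i(\I^t)/c_i ,
\]
with ties broken arbitrarily. Section~\ref{sec:mpis} allows zero costs; there
we read $x/0=\infty$ for $x>0$ and $0/0=0$.

\begin{lemma}\label{lem:decay}
Let $\gamma$ be admissible, let $A\subseteq\D$, and let $C>0$ satisfy
$C\ge c(A)$. Put $r_t=W(\I^t)-W(A)$. Along the greedy sequence,
\begin{align}
C\,(r_t-r_{t+1})&\ge\gamma\,c_{j_t}\,r_t, \label{eq:step}\\
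r_t&\le r_0\,e^{-\gamma\,c(\I^t)/C}. \label{eq:decay}
\end{align}
\end{lemma}

\begin{algo}[Greedy for MCIS \cite{BGS24}]\label{alg:mcis}
Follow the greedy sequence to the first index $T$ with $W(\I^T)=W(\D)$, and
return $\I_g=\I^T$.
\end{algo}

The output is feasible by construction. If $T=0$, it is empty and optimal.

\begin{theorem}\label{thm:mcis}
Let $\gamma$ be admissible; under Assumption~\ref{as:distinct} one may take
$\gamma=\gamma_\Xi$ or $\gamma=\underline\xi/\bar\xi$. Let $\I^*$ be optimal
for MCIS, let $T\ge1$, and let $\kappa=c_{j_{T-1}}/c(\I^*)$ be the relative
cost of the last source chosen by Algorithm~\ref{alg:mcis}. Then
\begin{equation}\label{eq:mcis}
c(\I_g)\le\Bigl(\kappa+\frac1\gamma
\log\frac{z(\D)-z(\emptyset)}{z(\D)-z(\I^{T-1})}\Bigr)\,c(\I^*),
\qquad\text{and}\qquad \kappa\le\frac1\gamma .
\end{equation}
\end{theorem}

The bound in \cite[Section 2.1]{BGS24} has $1$ in place of $\kappa$. It follows
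from \eqref{eq:mcis} whenever $\kappa\le1$, for instance when the costs are
equal or when $\gamma=1$. Section~\ref{sec:example} shows that it is false in
general.

\begin{remark}
The standard device of guessing the largest cost restores the additive term $1$
for arbitrary costs. For each $\tau\in\{c_1,\dots,c_n\}$ such that
$\{i:c_i\le\tau\}$ is feasible, run Algorithm~\ref{alg:mcis} on that set, and
keep the cheapest output. The run with $\tau=\max_{i\in\I^*}c_i$ has optimum
$c(\I^*)$ and $\kappa\le1$. So the cheapest output obeys the published bound,
with $\I^{T-1}$ taken from that run.
\end{remark}

\begin{remark}
In \cite{BGS24}, both greedy guarantees are asserted with probability at least
$1-\delta$ after $\tilde N$ samples. The algorithms, constraints and objectives
depend on the known likelihoods and not on the samples. Theorems~\ref{thm:mcis}
and~\ref{thm:mpis} therefore hold with certainty for every sample size, which
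includes the high-probability and almost-sure forms.
\end{remark}

\section{Minimum-Penalty Information Set Selection}\label{sec:mpis}
We now set every $R_p=0$ in \eqref{eq:W}, so that $W$ is the sum of the worst
penalties. The utility called $\Lambda$ in \cite{BGS24} is $\Lambda=m-W$.
Lemmas~\ref{lem:witness} and~\ref{lem:decay} still apply, since neither uses
the feasibility of $\D$.

\begin{problem}[MPIS]
Given costs $c_i\ge0$ and a budget $K\ge0$, maximize $\Lambda(\I)$ over
$\I\subseteq\D$ subject to $c(\I)\le K$.
\end{problem}

\begin{algo}[Greedy for MPIS \cite{BGS24}]\label{alg:mpis}
Extend the greedy sequence as long as $c(\I^t)\le K$ and $\I^t\neq\D$, and
return the final set $\I_K$.
\end{algo}

\begin{theorem}\label{thm:mpis}
Let $\gamma$ be admissible; under Assumption~\ref{as:distinct} one may take
$\gamma=\gamma_\Xi$ or $\gamma=\underline\xi/\bar\xi$. If $\I_K^*$ is optimal
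for MPIS, then
\begin{equation}\label{eq:mpis}
\Lambda(\I_K)\ge(1-e^{-\gamma})\,\Lambda(\I_K^*)+e^{-\gamma}\Lambda(\emptyset).
\end{equation}
The same bound holds for every greedy set $\I^t$ of positive cost with
$c(\I^t)\ge c(\I_K^*)$.
\end{theorem}

This is the inequality of \cite[Section 3]{BGS24}, for the algorithm given
there. Note that the last source chosen by that algorithm takes it over the
budget whenever $c(\D)>K$. With equal positive costs the overshoot can be
avoided. The last greedy set within the budget then costs at least
$c(\I_K^*)$, so it satisfies the same bound (trivially so if it is empty).

\section{Total Penalty Metric for Information Set Selection}
The total penalty $\rho_p(\I)=\sum_{\theta_q\in F_p(\I)}\xi_{pq}$ is proposed
in \cite{BGS24} as a substitute for the worst penalty when $\Xi$ has ties. Only
Lemma~\ref{lem:witness} needs replacing to cover it.

\begin{lemma}\label{lem:total}
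\textup{(a)} Each $\rho_p$ satisfies \eqref{eq:adm}, in place of $W$, with
$\gamma=1$.
\textup{(b)} If non-increasing set functions $u_1,\dots,u_m$ each satisfy
\eqref{eq:adm} with the same $\gamma\in(0,1]$, then so does
$\sum_p\max\{R_p,u_p\}$.
\end{lemma}

\begin{corollary}\label{cor:total}
With $\rho_p$ in place of the worst penalty, Theorems~\ref{thm:mcis}
and~\ref{thm:mpis} hold with $\gamma=1$ and $\kappa\le1$, without
Assumption~\ref{as:distinct}.
\end{corollary}

For the worst penalty, part (b) also shows that the two theorems hold if
$\gamma$ is read as a common submodularity ratio of the untruncated functions
$1-\max_{\theta_q\in F_p(\I)}\xi_{pq}$.

\section{Evaluation on a Three-Hypothesis Instance}\label{sec:example}
Let $m=n=3$. Source $i$ emits a bit that equals $1$ with probability $2/3$
under $\theta_i$, and with probability $1/3$ under the other two hypotheses.
Take
\[
\Xi=\begin{bmatrix}0&0.6&0.4\\0.4&0&0.6\\0.6&0.4&0\end{bmatrix},\qquad
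(R_1,R_2,R_3)=(0,1,1),\qquad (c_1,c_2,c_3)=(5,2,2).
\]
Both assumptions hold, and $\gamma_\Xi=\underline\xi/\bar\xi=1/3$. Only $w_1$
varies, and the minimal feasible sets are $\{1\}$ and $\{2,3\}$, so
$c(\I^*)=4$. The initial gains are $0.6$, $0.2$ and $0$, which per unit cost
are $0.12$, $0.1$ and $0$. Algorithm~\ref{alg:mcis} therefore returns $\{1\}$,
with $T=1$. The logarithm in \eqref{eq:mcis} vanishes, and the published bound
reads $5\le4$, whatever positive value is assigned to $\gamma$.

To see that $\kappa\le1/\gamma$ is sharp, fix $\gamma\in(0,1)$. Replace the
rows of $\Xi$ by the cyclic shifts of $(0,1,1-\gamma)/(2-\gamma)$, and the
costs by $(1/\gamma-\eta,\,1,\,\eta)$ for small $\eta>0$. Then
$\gamma_\Xi=\gamma$. This is the exact submodularity ratio, because
\eqref{eq:adm} is an equality for $A=\{2,3\}$ and $B=\emptyset$. Since
$1/(1/\gamma-\eta)>\gamma$, the algorithm again returns $\{1\}$ with $T=1$, and
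\[
\frac{c(\I_g)}{c(\I^*)}=\frac{1/\gamma-\eta}{1+\eta}\longrightarrow\frac1\gamma
\qquad\text{as }\eta\to0 .
\]
No additive term smaller than $1/\gamma$ is therefore valid for all costs.

\section{Conclusion}
Both greedy guarantees of \cite{BGS24} come from two short steps. One source of
any comparison set closes a $\gamma$-fraction of the gap for a given
hypothesis, and so the total gap decays exponentially in the cost spent. The
same argument shows that the last source chosen can cost up to $1/\gamma$ times
the optimum, which is the one correction that the minimum-cost inequality needs.

\appendix
\section{Proofs}\label{app:proofs}
The first four subsections form the complete proof of the two greedy
guarantees.

\subsection{Proof of Lemma~\ref{lem:witness}}\label{pf:witness}
It suffices to prove \eqref{eq:adm} for each $w_p$ and add. The terms on the
left are non-negative, so we may assume $w_p(B)>w_p(A)$. Then
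$w_p(B)=\xi_{pq}$ for some $\theta_q\in F_p(B)\setminus F_p(A)$, and some
$a\in A$ separates $\theta_q$ from $\theta_p$. By
Assumption~\ref{as:distinct}, every hypothesis left in $F_p(B+a)$ has penalty
below $\xi_{pq}$, and hence at most $(1-\gamma)\xi_{pq}$. Since
$w_p(A),w_p(B)\ge R_p\ge0$,
\[
w_p(B+a)\le\max\{R_p,\ (1-\gamma)w_p(B)\}\le(1-\gamma)\,w_p(B)+\gamma\,w_p(A).
\]
So the term of $a$ alone is at least $\gamma(w_p(B)-w_p(A))$. \qed

\subsection{Proof of Lemma~\ref{lem:decay}}
The greedy rule gives $c_a\Delta_{j_t}(\I^t)\ge c_{j_t}\Delta_a(\I^t)$ for
every $a\in\D$; for $a\in\I^t$ the right side is zero. Summing over $a\in A$
and applying \eqref{eq:adm} gives \eqref{eq:step}, because
$\Delta_{j_t}(\I^t)=r_t-r_{t+1}$.

As $r_0\ge0$, inequality \eqref{eq:decay} is trivial if $r_t\le0$. Otherwise
$r_s\ge r_t>0$ for all $s<t$, and \eqref{eq:step} gives
$r_{s+1}/r_s\le1-\gamma c_{j_s}/C\le e^{-\gamma c_{j_s}/C}$. Multiply over
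$s<t$. \qed

\subsection{Proof of Theorem~\ref{thm:mcis}}
Apply Lemma~\ref{lem:decay} with $A=\I^*$ and $C=c(\I^*)$, which is positive
because $\emptyset$ is infeasible. Then $r_t=z(\D)-z(\I^t)$ and
$r_{T-1}>0=r_T$. At $t=T-1$, inequalities \eqref{eq:decay} and \eqref{eq:step}
read
\[
c(\I^{T-1})\le\frac C\gamma\log\frac{r_0}{r_{T-1}}
\qquad\text{and}\qquad c_{j_{T-1}}\le\frac C\gamma .
\]
Since $c(\I_g)=c(\I^{T-1})+c_{j_{T-1}}$ and $c_{j_{T-1}}=\kappa C$, this is
\eqref{eq:mcis}. \qed

\subsection{Proof of Theorem~\ref{thm:mpis}}\label{pf:mpis}
If $c(\I^t)>0$ and $c(\I^t)\ge c(\I_K^*)$, then \eqref{eq:decay} with
$A=\I_K^*$ and $C=c(\I^t)$ reads
\[
\Lambda(\I_K^*)-\Lambda(\I^t)\le
e^{-\gamma}\bigl(\Lambda(\I_K^*)-\Lambda(\emptyset)\bigr),
\]
as required. This covers $\I_K$ when $c(\I_K)>K$. Otherwise $\I_K=\D$, and
\eqref{eq:mpis} holds by monotonicity. \qed

\subsection{Proof of Lemma~\ref{lem:total} and Corollary~\ref{cor:total}}
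(a) Each $\theta_q\in F_p(B)\setminus F_p(A)$ is separated from $\theta_p$ by
some $a\in A$, and so contributes $\xi_{pq}$ to the left side of
\eqref{eq:adm}. These contributions total at least $\rho_p(B)-\rho_p(A)$.

(b) Put $w_p=\max\{R_p,u_p\}$. As before, we treat one $p$ and assume
$w_p(B)>w_p(A)$, so that $w_p(B)=u_p(B)$. If $u_p(B+a)\le R_p$ for some
$a\in A$, the term of $a$ alone is $w_p(B)-R_p\ge w_p(B)-w_p(A)$. Otherwise the
left side of \eqref{eq:adm} is the same for $w_p$ as for $u_p$, and the right
side is no larger.

Lemma~\ref{lem:decay} uses only \eqref{eq:adm} and the monotonicity of $W$. The
proofs of the two theorems therefore apply unchanged to
$W=\sum_p\max\{R_p,\rho_p\}$ with $\gamma=1$. \qed

\subsection{Proof of Theorem~\ref{thm:belief}}
We use the standard supermartingale method (see \cite{HRMS20}), which rests on
two facts. A centered random variable $X$ confined to an interval of length
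$2L$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2L^2/2}$ \cite{H63}. A
non-negative supermartingale with $M_0=1$ satisfies
$\mathbb P(\exists t:M_t\ge x)\le1/x$ for $x>0$ \cite{V39}.

Under the uniform prior, $\mu_t(\theta_q)/\mu_t(\theta_p)$ is the likelihood
ratio of the data, which equals $1$ if $\theta_q\in F_p(\I)$. For
$\theta_q\notin F_p(\I)$, put
\[
S_t=\log\frac{\mu_t(\theta_q)}{\mu_t(\theta_p)}+t\,d_{pq}.
\]
Each round adds to $S_t$ a sum of $|\I|$ independent centered terms, each
confined to an interval of length $2L$. With $\lambda=\epsilon/(|\I|L^2)$, the
process $M_t=e^{\lambda(S_t-t\epsilon/2)}$ is therefore a supermartingale. If
$S_t>t\epsilon$ for some $t\ge N$, then $M_t\ge e^{\lambda N\epsilon/2}=m/\delta$.
This has probability at most $\delta/m$. Outside the union of these events over
$q$, we have $\mu_t(\theta_q)\le e^{S_t-td_{pq}}\le e^{-t(d_{pq}-\epsilon)}$
for all $t\ge N$. \qed

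\section{Limitations of the Published Sample Bound}\label{app:limits}
The belief bound in \cite[Section 2]{BGS24} has the exponent
$|d_{pq}-\epsilon|$ and is asserted for
$t>N_0=\lceil2L^2\epsilon^{-2}\log(2/\delta)\rceil$. Theorem~\ref{thm:belief}
differs from it in three ways. The factor $m$ in the logarithm pays for the
union bound over $\theta_q$, and we do not claim that it is optimal. The
examples below, both with $m=2$, show that the absolute value must be removed
and that the sample size must depend on $|\I|$.

\medskip\noindent\textbf{Example 1.}
Take one source that is Bernoulli$(0.49)$ under $\theta_p$ and
Bernoulli$(0.51)$ under $\theta_q$. Let $L=0.1$, $\epsilon=1$ and $\delta=1/2$,
so that $N_0=1$ and $d_{pq}\le0.1$. Every outcome has
$\mu_3(\theta_q)\ge1/(1+e^{0.3})>0.4$, whereas
$e^{-3|d_{pq}-\epsilon|}\le e^{-2.7}<0.1$. For these parameters and
$\mu_{th}=1/4$, the sample size of \cite{BGS24} is $\tilde N=2$, which is
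likewise too small.

\medskip\noindent\textbf{Example 2.}
Let $\I$ consist of $k$ independent copies of that source. Fix
$\epsilon\in(0,1]$, $\delta\in(0,1/2)$ and $t>N_0$, and let $k\to\infty$. Then
$d_{pq}>\epsilon$ eventually. The central limit theorem gives
$\mathbb P(S_t>t\epsilon+\log2)\to1/2$, and the law of large numbers gives
$\mathbb P(\mu_t(\theta_p)\ge1/2)\to1$. When both events occur,
\[
\mu_t(\theta_q)=\mu_t(\theta_p)\,e^{S_t-td_{pq}}>e^{-t(d_{pq}-\epsilon)} .
\]
The failure probability thus exceeds $\delta$ for large $k$.

\end{document}
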